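# The Minimum Size of a Rhomboid Tiling up to Order n/(d+1)

Claude

*Autonomous unpublished manuscript*

## Abstract

Rhomboid tiling pooling (RTPool), introduced by Zhang, Li and Xia, has one node for each region of an order-$k$ Voronoi tessellation. We determine how few regions there can be. For $n\ge d+1$ points in general position in $\mathbb R^d$, $d\ge2$, and $1\le k\le n/(d+1)+1$, the minimum is exactly
$$n\binom{k+d-2}{d-1}-(k-1)\binom{k+d-1}{d-1}.$$
A single point cloud attains all these minima. It also minimizes the number of rhomboids of every dimension at every level below $\lfloor n/(d+1)\rfloor$. For clouds in convex position in $\mathbb R^3$, the formula remains the exact minimum for all $k\le n/2$, and it fails as a lower bound for $n/2<k\le n-2$. In particular, for $k\le n/4+1$ in $\mathbb R^3$, the quantity $k^2(n-k)$, which serves as an upper bound in the analysis of RTPool, is the order of the best case.

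## 1 Introduction

Hierarchical pooling usually replaces a graph by a smaller one. RTPool [18] takes its hierarchy from geometry. Its nodes of order $k$ are the $k$-subsets of a point cloud $X$ that a sphere separates from the remaining points, and features pass between orders along the rhomboid tiling of $X$ [10]. The size of each layer is therefore dictated by the input.

The complexity analysis in [18] takes this size to be $O(k^2(n-k))$ in $\mathbb R^3$ and derives a pooling cost of $O(K^5n^2)$ up to order $K$. One might hope for much smaller layers on favorable inputs. This leads to a basic question: *what is the smallest possible order-$k$ Voronoi tessellation of $n$ points in general position?* The answer is known in the plane, and for $k=2$ the bound is the classical one for the edges of a triangulation. To our knowledge, the minimum has not been determined for general $k$ in any dimension $d\ge3$.

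This paper makes three contributions.

1. We find the exact minimum for every $d\ge2$ and $k\le n/(d+1)+1$, together with the minimum numbers of rhomboids of all dimensions at levels $j<\lfloor n/(d+1)\rfloor$. For example, at these levels at least $(n-d-j)\binom{j+d-1}{d-1}$ circumspheres enclose exactly $j$ points, and this is sharp (Theorems 1 and 2).

2. For clouds in convex position in $\mathbb R^3$, we use the hard Lefschetz theorem to extend the result to $k\le n/2$, and we show that it fails for $n/2<k\le n-2$ (Theorem 3).

3. For step sizes 1 and 2 and $K\le n/4+1$, we show that RTPool creates $\Omega(K^3n)$ nodes on every input in general position in $\mathbb R^3$. With dense clustering matrices, it takes $\Omega(K^5n^2)$ time on every such input (Theorem 4).

## 2 Related Work

**Sizes of higher-order Voronoi tessellations.** In the plane, Lee's formula [12] and the Alon–Győri bound [2] give at least $k(n-k)+1$ regions for $k\le n/2$, with equality in convex position; see also [8]. In higher dimensions, Clarkson and Shor [7] bound the total size of the first $k$ orders from above. Biswas, Cultrera di Montesano, Edelsbrunner and Saghafian [4] express the cell numbers in $\mathbb R^3$ through Euler characteristics in planar arrangements. Our proof of Theorem 3 also reduces to planar arrangements, and it supplies an inequality for each of them.

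**Lower bounds.** Barnette's Lower Bound Theorem [3], in which stacked polytopes minimize all face numbers at once, is the model for our result. The closest result for higher levels is due to Aichholzer, García, Orden and Ramos [1]. Using a centerpoint, they prove that there are at least $(d+1)\binom{k+d}{d}$ $(\le k)$-facets when $k<\lfloor n/(d+1)\rfloor$, with equality for points near $d+1$ rays. Their bound concerns half-spaces, sums over levels, and does not grow with $n$. Ours concerns balls, holds at each single level, and is linear in $n$. Our extremal cloud also starts from rays, but uses $d$ of them and an inversion.

**Tools.** Random sampling in this setting goes back to Clarkson and Shor [7]. Sorting the vertices of an arrangement by level and index is due to Mulmuley [13] and Clarkson [6]. The covering numbers $\binom{j+d}{d}$ and $\binom{j+d-1}{d-1}$ of Edelsbrunner, Garber and Saghafian [9] are the two binomial coefficients behind our bound. Lemma 1 is an Euler characteristic computation of the kind used by Streltsova and Wagner [16]. Welzl [17] connected $j$-facets to the Generalized Lower Bound Theorem through Gale duality. Lemma 3 combines that connection with Kalai's use of hard Lefschetz on subcomplexes [11].

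## 3 Method

All proofs are given in Appendix A.

### 3.1 Rhomboid Tiling

Throughout, $d\ge2$ and $X\subset\mathbb R^d$ consists of $n\ge d+1$ points in *general position*: no $d+1$ lie on a hyperplane and no $d+2$ lie on a sphere.

The *type* of a sphere is the pair $(I,O)$ of the subsets of $X$ strictly inside it and on it. Types correspond bijectively to the rhomboids of $\mathrm{Rhomb}(X)$ [10]. The rhomboid of type $(I,O)$ has dimension $|O|$, and its vertices are the sets $Q$ with $I\subseteq Q\subseteq I\cup O$. We call $|I|$ its *level* and put
$$f_{s,j}(X)=\#\{\text{types }(I,O): |O|=s,\ |I|=j\}.$$
Thus $f_{0,k}$ counts the regions of the order-$k$ Voronoi tessellation, which are the vertices of the order-$k$ Delaunay complex $\mathrm{Del}_k(X)$. The level of a $(d+1)$-subset of $X$ is the number of points inside its circumsphere, so $f_{d+1,j}$ counts the $(d+1)$-subsets of level $j$.

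### 3.2 The Lower Bound Theorem

Define integers $b_{s,j}$, depending only on $n$ and $d$, by
$$B(t,q)=\sum_{s,j}b_{s,j}t^sq^j=\frac{(1+t)^{d+1}+\bigl(n(1-q)-d-1\bigr)(q+t)(1+t)^d}{(1-q)^{d+1}}. \tag{1}$$

**Theorem 1.** *Let $X\subset\mathbb R^d$ be in general position and let $m=\lfloor n/(d+1)\rfloor$. Then*
$$f_{s,j}(X)\ge b_{s,j}\qquad\text{for } 0\le s\le d+1,\quad 0\le j\le m-1+\max(0,2-s).$$
*In particular,*
$$f_{0,k}(X)\ge n\binom{k+d-2}{d-1}-(k-1)\binom{k+d-1}{d-1}\qquad(1\le k\le m+1),$$
$$f_{d+1,j}(X)\ge(n-d-j)\binom{j+d-1}{d-1}\qquad(0\le j<m).$$

None of these inequalities can be improved. Call a Delaunay triangulation of $N$ points *stacked* if it has exactly $N-d$ simplices of dimension $d$.

**Theorem 2.** *For every $d\ge2$ and $n\ge d+1$, some $n$-point cloud in general position in $\mathbb R^d$ attains equality in all the inequalities of Theorem 1. A cloud in general position does so if and only if every subset obtained by deleting fewer than $m$ points has a stacked Delaunay triangulation.*

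The extremal cloud is obtained by placing points on the $d$ positive coordinate axes, inverting about $(-1,\dots,-1)$, and perturbing.

**Note:** The value of $m$ enters Theorem 1 only through the existence of a generic point that stays in the convex hull after any $m-1$ deletions. If a particular cloud has such a point for a larger $m$, the inequalities hold with that $m$.

### 3.3 Convex Position in Three Dimensions

For $d=3$ the bound on the number of regions is
$$b_{0,k}=(n-k-1)\binom{k+1}{2}+k+1. \tag{2}$$
When every point of $X$ is a vertex of its convex hull, a different argument avoids the deep point and reaches the middle order.

**Theorem 3.** *Consider clouds of $n\ge4$ points in general and convex position in $\mathbb R^3$.*

1. *Every such cloud satisfies $f_{s,j}\ge b_{s,j}$ for $0\le s\le4$ and $0\le j\le n/2-2+\max(0,2-s)$. In particular, (2) is a lower bound on the number of regions for $k\le n/2$.*
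2. *One such cloud attains equality in all these inequalities.*
3. *Another such cloud satisfies*
$$f_{0,k}=b_{0,k}+\tfrac12(k-1)(n-k-1)(n-2k)\qquad(2\le k\le n-2).$$
*Hence the lower bound fails whenever $n/2<k\le n-2$.*

### 3.4 Time Complexity Analysis

With step size $\Delta k$ and $L\ge1$ pooling layers, RTPool visits the orders $1,1+\Delta k,\dots,K$, where $K=L\Delta k+1$. Each layer multiplies the features by a clustering matrix. Its entry for $(Q,Q')$ is nonzero exactly when $Q$ and $Q'$ are vertices of a common maximal rhomboid.

**Theorem 4.** *Let $X\subset\mathbb R^3$ be any cloud of $n\ge8$ points in general position.*

1. *For $1\le k\le n/4$, the clustering matrix from order $k$ to order $k+1$ has at least*
$$(2k+1)(4k+1)\,n-2k(k+1)(4k+5)$$
*nonzero entries. The cloud of Theorem 2 attains this number.*
2. *If $\Delta k\in\{1,2\}$ and $K\le n/4+1$, the layers have $\Omega(K^3n)$ nodes in total. The clustering matrices have $\Omega(K^5n^2)$ entries in total, so dense multiplication takes $\Omega(K^5n^2)$ time.*

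Thus no restriction to favorable inputs can lower the term $K^5n^2$ that [18] assigns to dense multiplication.

**Note:** The estimate $O(k^2(n-k))$ for $\mathbb R^3$ is attributed in [18] to [12], which treats the plane. It is not a worst-case bound in $\mathbb R^3$, where Delaunay triangulations are well known to have up to quadratically many edges. On the cloud of Theorem 3(3), with $\Delta k\in\{1,2\}$, the second clustering matrix already has $\Omega(n^4)$ entries. A worst-case time of $O(n^2)$ for two layers therefore requires exploiting sparsity.

## 4 Examples

The table lists the exact minima (2) at the rounded average graph sizes reported in [18]. All entries lie in the range of Theorems 1 and 2. They are values of the formula, not measurements on the datasets.

| $n$ | $k=2$ | $k=3$ | $k=4$ | $k=5$ |
|---|---|---|---|---|
| any $n\ge16$ | $3n-6$ | $6n-20$ | $10n-45$ | $15n-84$ |
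| 18 (MUTAG) | 48 | 88 | 135 | 186 |
| 25 (PTC_FM) | 69 | 130 | 205 | 291 |
| 36 (BZR) | 102 | 196 | 315 | 456 |
| 41 (COX2) | 117 | 226 | 365 | 531 |

For instance, one layer with step size 2 turns any 41 atoms in general position into at least 226 nodes.

## 5 Conclusion

We determined the minimum number of order-$k$ Voronoi regions for $k\le n/(d+1)+1$ in every dimension $d\ge2$, and for $k\le n/2$ among clouds in convex position in $\mathbb R^3$. In three dimensions and in these ranges, every layer of order $k\ge2$ is larger than the input by a factor $\Omega(k^2)$. We have not settled whether (2) is a lower bound for all clouds in $\mathbb R^3$ when $n/4+1<k\le n/2$.

## Appendix A: Proofs of Theorems

### A.1 A sampling identity

For an affine function $\xi:\mathbb R^d\to\mathbb R$ and $x\in X$, put $\varphi_x(\xi)=\xi(x)-\|x\|^2$. The hyperplanes $\{\varphi_x=0\}$ form a simple arrangement in the $(d+1)$-dimensional space of affine functions. Indeed, by general position, each $(d+1)$-subset $\sigma$ determines exactly one vertex $\xi_\sigma$, and no other hyperplane passes through it.

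Every sphere has an equation $\xi(y)=\|y\|^2$, and its type is
$$(\{x:\varphi_x(\xi)>0\},\ \{x:\varphi_x(\xi)=0\}).$$
A function $\xi$ that defines no sphere gives $(\emptyset,\emptyset)$ or $(\emptyset,\{x\})$, and these are also types of small spheres. Hence the types $(I,O)$ correspond exactly to the relatively open faces of the arrangement, of dimension $d+1-|O|$.

For $T\subseteq X$, let $D(T)$ consist of the sets $\rho\subseteq T$ for which
$$Z_{T,\rho}=\{\xi:\ \varphi_x(\xi)=0\text{ for }x\in\rho,\ \ \varphi_x(\xi)<0\text{ for }x\in T\setminus\rho\}$$
is nonempty. This is the Delaunay complex of $T$, including the empty face. Define $h_i(T)$ by
$$\sum_{\rho\in D(T)}w^{|\rho|}=\sum_{i=0}^{d+1}h_i(T)\,w^i(1+w)^{d+1-i}. \tag{3}$$
Every point of $T$ is a vertex of $D(T)$. Therefore $h_0(T)=1$ and $h_1(T)=|T|-d-1$ for every $T$, however small.

Now form $T$ by deleting each point of $X$ independently with probability $q$. Expectations are polynomials in $q$, so we can define power series
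$$\gamma_i(q)=\sum_{j\ge0}\gamma_{i,j}q^j=\frac{\mathbb E\,h_i(T)}{(1-q)^{d+1}}.$$

**Lemma 1.** *We have*
$$\sum_{s,j}(f_{s,j}-b_{s,j})\,t^sq^j=\sum_{i=2}^{d+1}\gamma_i(q)\,(q+t)^i(1+t)^{d+1-i}.$$

**Proof.** If $Z_{T,\rho}$ is nonempty, it is a relatively open convex polyhedron of dimension $d+1-|\rho|$. It is the disjoint union of the faces $(I,O)$ with $I\cap T=\emptyset$ and $O\cap T=\rho$. The Euler characteristic with compact support is additive and equals $(-1)^e$ on a relatively open convex polyhedron of dimension $e$. So the sum of $(-1)^{|O\setminus T|}$ over these faces is 1 if $\rho\in D(T)$, and 0 otherwise. Hence
$$\sum_{\rho\in D(T)}w^{|\rho|}=\sum_{(I,O)}\mathbf 1[I\cap T=\emptyset]\;w^{|O\cap T|}(-1)^{|O\setminus T|}.$$
The expectation of the right side is $\sum_{(I,O)}q^{|I|}\bigl((1-q)w-q\bigr)^{|O|}$. Substitute $w=(q+t)/(1-q)$, so that $1+w=(1+t)/(1-q)$. By (3),
$$\sum_{s,j}f_{s,j}t^sq^j=\sum_{i=0}^{d+1}\gamma_i(q)(q+t)^i(1+t)^{d+1-i}.$$
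Since $\mathbb E|T|=n(1-q)$, the terms $i=0,1$ add up to $B(t,q)$. ∎

For $i\ge2$, the coefficient of $t^s$ in $(q+t)^i(1+t)^{d+1-i}$ is a polynomial in $q$ with nonnegative coefficients, and it is divisible by $q^{\max(0,2-s)}$. This gives the following fact.

$(\ast)$ *The difference $f_{s,j}-b_{s,j}$ is a nonnegative linear combination of the numbers $\gamma_{i,j'}$ with $i\ge2$ and $j'\le j-\max(0,2-s)$.*

With the convention $\gamma_{i,j}=0$ for $j<0$, two special cases are
$$f_{0,k}-b_{0,k}=\sum_{i\ge2}\gamma_{i,k-i},\qquad f_{d+1,j}-b_{d+1,j}=\sum_{i\ge2}\gamma_{i,j}. \tag{4}$$

### A.2 Proof of Theorem 1

Consider the open convex sets $\operatorname{int}\operatorname{conv}(X\setminus R)$ with $R\subseteq X$ and $|R|<m$. Any $d+1$ choices of $R$ together omit at most $(d+1)(m-1)\le n-d-1$ points. The corresponding sets therefore all contain the interior of a $d$-simplex. By Helly's theorem, the whole family has a nonempty intersection, which is open. Choose a point $p$ in it that lies on no hyperplane spanned by $X$.

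For a $(d+1)$-subset $\sigma$, write $p=\sum_{x\in\sigma}\lambda_xx$ with $\sum\lambda_x=1$. All $\lambda_x$ are nonzero. Let $\sigma^-=\{x\in\sigma:\lambda_x<0\}$, and call $|\sigma^-|$ the *index* of $\sigma$.

**Lemma 2.** *If $|X\setminus T|<m$, then $h_i(T)$ is the number of $d$-simplices of $D(T)$ of index $i$. For $j<m$, the number $\gamma_{i,j}$ counts the $(d+1)$-subsets of $X$ of index $i$ and level $j$.*

**Proof.** Let $|X\setminus T|<m$. The polyhedron $P_T=\{\xi:\varphi_x(\xi)\le0\text{ for all }x\in T\}$ is pointed. Its nonempty faces are the closures of the sets $Z_{T,\rho}$ with $\rho\in D(T)$. Its vertices are the $\xi_\sigma$ for the $d$-simplices $\sigma\in D(T)$.

Since $p\in\operatorname{conv}T$, the linear function $\xi\mapsto\xi(p)$ is bounded above on $P_T$. On each face it therefore attains its maximum at a vertex.

The functions $\varphi_x$, $x\in\sigma$, are affine coordinates centered at $\xi_\sigma$. Near that vertex, $P_T$ is the nonpositive orthant in these coordinates. Moreover,
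$$\xi(p)=\xi_\sigma(p)+\sum_{x\in\sigma}\lambda_x\varphi_x(\xi).$$
So $\xi_\sigma$ is a maximizer on the face of $\rho$ if and only if $\sigma^-\subseteq\rho\subseteq\sigma$, and in that case it is the only maximizer. Hence the intervals $[\sigma^-,\sigma]$ partition $D(T)$. An interval of index $i$ contributes $w^i(1+w)^{d+1-i}$ to (3). This proves the first claim.

For arbitrary $T$, let $a_i(T)$ be the number of $d$-simplices of index $i$ in $D(T)$. The equality $h_i(T)=a_i(T)$ can fail only if at least $m$ points are deleted. So $\mathbb Eh_i(T)-\mathbb Ea_i(T)$ is divisible by $q^m$. A $(d+1)$-subset of level $j$ belongs to $D(T)$ with probability $(1-q)^{d+1}q^j$. Summing over the subsets of index $i$ and dividing by $(1-q)^{d+1}$ proves the second claim. ∎

Thus $\gamma_{i,j}\ge0$ for $j<m$, and $(\ast)$ gives the inequalities of Theorem 1. For the explicit values, (1) gives
$$b_{0,k}=\binom{k+d}{d}+n\binom{k+d-2}{d-1}-(d+1)\binom{k+d-1}{d}$$
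and
$$\sum_jb_{d+1,j}q^j=\frac{n}{(1-q)^d}-\frac{d}{(1-q)^{d+1}}. \tag{5}$$
These reduce to the stated forms by $d\binom{k+d}{d}=(k+d)\binom{k+d-1}{d-1}$ and $d\binom{k+d-1}{d}=k\binom{k+d-1}{d-1}$. ∎

### A.3 Proof of Theorem 2

By Lemma 2, (4) and $(\ast)$, equality holds throughout Theorem 1 if and only if
$$f_{d+1,j}=b_{d+1,j}\qquad\text{for all }j<m. \tag{6}$$

**Characterization.** Let $e(T)=\sum_{i\ge2}h_i(T)$. Comparing coefficients of $w^{d+1}$ in (3) shows that $D(T)$ has $|T|-d+e(T)$ simplices of dimension $d$. By (4), condition (6) says that $q^m$ divides
$$\mathbb E\,e(T)=\sum_{R\subseteq X}e(X\setminus R)\,q^{|R|}(1-q)^{n-|R|}.$$
By Lemma 2, $e(X\setminus R)\ge0$ for $|R|<m$. If one of these numbers is positive, the sets $R$ of smallest size with this property give a positive coefficient in degree less than $m$. So (6) holds exactly when all these numbers vanish, as claimed.

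**Construction.** Write $n=n_1+\dots+n_d$ with every $n_l\ge m$. Let $Y$ consist of $n_l$ distinct points on the $l$-th coordinate axis, with coordinates in $[3^l,2\cdot3^l]$, for $l=1,\dots,d$. Let $\iota$ be the inversion in the unit sphere centered at $z=(-1,\dots,-1)$. Choose clouds $X_\nu$ in general position that converge to $\iota(Y)$, and label their points by $Y$. We show that (6) holds for some $X_\nu$.

Fix a $(d+1)$-subset $\sigma\subseteq Y$. Inversion maps the circumsphere of the corresponding points of $X_\nu$ to a sphere or hyperplane that avoids $z$. It maps the inside to the side not containing $z$. Write that side as $\{\psi_\nu>0\}$, where $\psi_\nu$ has the form
$$y\mapsto\alpha\|y\|^2+\langle\beta,y\rangle+\kappa,\qquad \|(\alpha,\beta,\kappa)\|=1.$$
Pass to a subsequence along which these functions converge for every $\sigma$. The limit $\psi$ has the same form, vanishes on $\sigma$, and satisfies $\psi(z)\le0$. For large $\nu$, a point of $X_\nu$ is inside the circumsphere if $\psi$ is positive at its label, and outside if $\psi$ is negative there.

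**Case 1: $\sigma$ misses an axis.** Then $\sigma$ has three points on one axis, or two points on each of two axes. On axis $i$, the function $\psi$ restricts to $\alpha\tau^2+\beta_i\tau+\kappa$.

Three roots force $\alpha=\kappa=0$. Two roots $a,a'$ give $\kappa=\alpha aa'$, where $aa'\in[9^i,4\cdot9^i]$. These intervals are disjoint for different axes, so two pairs of roots also force $\alpha=\kappa=0$.

Consequently $\beta\ne0$ and $\sum_l\beta_l=-\psi(z)\ge0$. Some $\beta_l$ is therefore positive, and $\psi>0$ at all $n_l$ points of axis $l$. For large $\nu$, the level of $\sigma$ is at least $m$.

**Case 2: $\sigma$ meets every axis.** Then $\sigma$ has two points $a<a'$ on one axis $i$, and one point $c_l$ on each other axis $l$. It is affinely independent, so $\psi$ is a nonzero multiple of
$$-\|y\|^2+(a+a')y_i+\sum_{l\ne i}\Bigl(c_l+\frac{aa'}{c_l}\Bigr)y_l-aa'.$$
This function is negative at $z$, so the multiple is positive.

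On axis $i$, $\psi$ is positive exactly between $a$ and $a'$. On axis $l\ne i$, it is positive exactly between $c_l$ and $aa'/c_l$. The choice of scales gives $aa'/c_l>2\cdot3^l$ for $l<i$, and $aa'/c_l<3^l$ for $l>i$. So $\psi$ has no zero on $Y\setminus\sigma$. The enclosed points of axis $l$ are those after $c_l$ if $l<i$, and those before $c_l$ if $l>i$.

As $c_l$ varies, the number of enclosed points on axis $l$ takes each value $0,\dots,n_l-1$ once. Also, exactly $n_i-1-r$ pairs $a<a'$ have $r$ points between them. The generating function of the levels in Case 2 is therefore
$$\sum_{i=1}^d\Bigl(\sum_{r=0}^{n_i-1}(n_i-1-r)q^r\Bigr)\prod_{l\ne i}\frac{1-q^{n_l}}{1-q}\;\equiv\;\sum_{i=1}^d\Bigl(\frac{n_i}{1-q}-\frac1{(1-q)^2}\Bigr)\frac1{(1-q)^{d-1}}\pmod{q^m}.$$
The right side equals (5), and Case 1 contributes nothing below level $m$. This proves (6). ∎

### A.4 Proof of Theorem 3

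For a simplicial complex $\Gamma$ whose facets have $\delta$ vertices, let
$$h_\Gamma(q)=\sum_jh_j(\Gamma)q^j=\sum_{R\in\Gamma}q^{|R|}(1-q)^{\delta-|R|},$$
and let $\mathbb R[\Gamma]$ be its Stanley–Reisner ring. We use three published results.

- **(S1)** [5] Ordering the vertices of a simple polytope by a generic linear function gives a shelling of the boundary of the dual polytope.
- **(S2)** [15] If $\Gamma$ is shellable and $\theta$ is a list of $\delta$ linear forms with $\mathbb R[\Gamma]/(\theta)$ finite-dimensional, then the degree-$j$ part of this quotient has dimension $h_j(\Gamma)$.
- **(S3)** [14] If $\Sigma$ is the boundary complex of a simplicial $\delta$-polytope, there are such a list $\theta$ and a linear form $\omega$ with the following property. In $A=\mathbb R[\Sigma]/(\theta)$, multiplication by $\omega$ is injective from $A_{j-1}$ to $A_j$ for all $j\le(\delta+1)/2$.

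**Lemma 3.** *Take $r$ closed half-planes in $\mathbb R^2$, with no two boundary lines parallel and no three concurrent. Delete each independently with probability $q$. Let $\pi(q)$ be the probability that the intersection of the remaining half-planes is nonempty and bounded. Then the coefficient of $q^j$ in $\pi(q)/(1-q)^2$ is nonnegative for $0\le j\le r/2-1$.*

**Proof.** The constant coefficient is $\pi(0)\ge0$, so we may assume $r\ge4$. Write the half-planes as $\langle u_i,y\rangle\le c_i$, and put
$$\Pi=\Bigl\{\lambda\in\mathbb R_{\ge0}^r:\ \sum\lambda_iu_i=0,\ \sum\lambda_i=1\Bigr\}.$$
Any two normals are linearly independent. Hence a set of normals positively spans the plane exactly when it supports a point of $\Pi$. If $\Pi$ is empty, then $\pi=0$.

Otherwise every vertex of $\Pi$ has exactly three positive coordinates, so $\Pi$ is a simple polytope of dimension $\delta=r-3$. The boundary complex of its dual is
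$$\Sigma=\{R:\text{some }\lambda\in\Pi\text{ vanishes on }R\}.$$
Consider the subcomplex
$$\Gamma=\{R:\text{some }\lambda\in\Pi\text{ with }\langle c,\lambda\rangle<0\text{ vanishes on }R\}.$$
A linear function attains its minimum over a face at a vertex. So $\Gamma$ is generated by the facets of $\Sigma$ dual to the vertices with $\langle c,\lambda\rangle<0$. No vertex has value 0, because no three lines are concurrent. Apply (S1) to a small perturbation of $c$. It shows that $\Gamma$ is either shellable of the same dimension as $\Sigma$, or has no faces at all. In the latter case we take $h_\Gamma=0$ and $\mathbb R[\Gamma]=0$.

Let $R$ be the deleted set. The remaining normals positively span the plane exactly when $R\in\Sigma$. By Farkas' lemma, the remaining half-planes have empty intersection exactly when $R\in\Gamma$. Therefore
$$\pi(q)=\Pr[R\in\Sigma\setminus\Gamma]=(1-q)^3\bigl(h_\Sigma(q)-h_\Gamma(q)\bigr). \tag{7}$$

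Choose $\theta$, $\omega$ and $A$ as in (S3), and put $A'=\mathbb R[\Gamma]/(\theta)$. This is a quotient of $A$, so (S2) applies to both rings. For $j\le(\delta+1)/2=r/2-1$,
$$h_j(\Gamma)-h_{j-1}(\Gamma)\le\dim(A'/\omega A')_j\le\dim(A/\omega A)_j=h_j(\Sigma)-h_{j-1}(\Sigma).$$
By (7), the coefficient in question is the rightmost expression minus the leftmost. ∎

**Part 1.** Let $T\subseteq X$ have $N\ge4$ points. By convex position, all vertices of $D(T)$ lie on its boundary, which has $3N-6$ edges and $2N-4$ triangles. Suppose $D(T)$ has $g$ interior edges and $M$ tetrahedra. It then has $2M+N-2$ triangles, and Euler's formula gives $M=N-3+g$. Substituting in (3) yields
$$(h_0(T),\dots,h_4(T))=(1,\ N-4,\ g,\ 0,\ 0).$$

For a pair $x,y\in X$, consider the plane $\{\varphi_x=\varphi_y=0\}$. The other inequalities $\varphi_v\le0$ define $n-2$ half-planes in it. They satisfy the hypotheses of Lemma 3, because the arrangement is simple. Let $\pi_{xy}$ be the corresponding probability.

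Suppose $x,y\in T$. The half-planes indexed by $T\setminus\{x,y\}$ have nonempty intersection exactly when $xy\in D(T)$. This intersection is then unbounded exactly when some nonzero affine function vanishes at $x,y$ and is nonpositive on $T$, that is, when $xy$ is a boundary edge. Hence the expected number of interior edges is $(1-q)^2\sum_{\{x,y\}}\pi_{xy}(q)$, where samples with $N\le3$ count as having none.

Samples with $N\le3$ contribute a multiple of $q^{n-3}$ to each $\mathbb Eh_i(T)$. Writing $[q^j]$ for the coefficient of $q^j$, we obtain
$$\gamma_{3,j}=\gamma_{4,j}=0,\qquad\gamma_{2,j}=\sum_{\{x,y\}}[q^j]\frac{\pi_{xy}(q)}{(1-q)^2}\qquad(j\le n-4). \tag{8}$$
Lemma 3 with $r=n-2$ gives $\gamma_{2,j}\ge0$ for $j\le n/2-2$. Part 1 now follows from $(\ast)$.

**Parts 2 and 3.** For $a\in\{0,2\}$ and small $\varepsilon>0$, take the points
$$x_u=(\varepsilon u,\ \varepsilon^2u^2+a\varepsilon^4u^4,\ \varepsilon^3u^3),\qquad u=1,\dots,n.$$
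Rescaling the axes maps $x_u$ to $v_u=(u,u^2+a\varepsilon^2u^4,u^3)$. As $\varepsilon\to0$, these tend to distinct points of the moment curve. So the cloud is in convex position, with no four points coplanar.

Let $(x_u)_2$ denote the second coordinate. Then $\|x_u\|^2=(x_u)_2+(1-a)\varepsilon^4u^4+O(\varepsilon^6)$. For a quadruple $\sigma$ with parameters $u_1<u_2<u_3<u_4$, it follows that
$$\varepsilon^{-4}\varphi_{x_u}(\xi_\sigma)=\eta(v_u)+(a-1)u^4+O(\varepsilon^2)$$
for an affine function $\eta$. Vanishing at $u_1,\dots,u_4$ determines $\eta$ through a linear system whose matrix tends to an invertible Vandermonde matrix. Hence
$$\varepsilon^{-4}\varphi_{x_u}(\xi_\sigma)\longrightarrow(a-1)\prod_{i=1}^4(u-u_i).$$
The limit is nonzero at every other parameter, so the cloud is in general position for small $\varepsilon$.

A quadruple divides the other $n-4$ parameters into five gaps, and it is determined by their sizes. For $a=2$, its circumsphere encloses the first, third and fifth gaps. For $a=0$, it encloses the second and fourth. Thus, for $0\le j\le n-4$,
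$$f_{4,j}=\begin{cases}\binom{j+2}{2}(n-3-j)=b_{4,j},&a=2,\\[4pt](j+1)\binom{n-2-j}{2},&a=0.\end{cases}$$
By (4) and (8), $\gamma_{2,j}=f_{4,j}-b_{4,j}$ in this range. For $a=2$ it is zero, and $(\ast)$ gives Part 2. For $a=0$ it equals $\frac12(j+1)(n-3-j)(n-4-2j)$. Also by (4) and (8), $f_{0,k}-b_{0,k}=\gamma_{2,k-2}$ for $2\le k\le n-2$. This gives Part 3. ∎

### A.5 Proof of Theorem 4

**Part 1.** Two sets $Q,Q'$ are vertices of a common maximal rhomboid exactly when $(Q\cap Q',\,Q\triangle Q')$ is a type. In one direction, every sign pattern on $\sigma$ occurs near the vertex $\xi_\sigma$. In the other, the closure of every face of the arrangement contains a vertex.

If $|Q|=k$ and $|Q'|=k+1$, then $|Q\triangle Q'|$ is odd, and for a type it is at most 4. A type of dimension 1 and level $k$ gives one such pair. A type of dimension 3 and level $k-1$ gives three. So the matrix has exactly $f_{1,k}+3f_{3,k-1}$ nonzero entries.

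For $k\le n/4$, Theorems 1 and 2 show that the minimum of this number is $b_{1,k}+3b_{3,k-1}$. By (1), this equals
$$[q^k]\left(\frac{n(1+12q+3q^2)}{(1-q)^3}-\frac{36q+12q^2}{(1-q)^4}\right)=(2k+1)(4k+1)n-2k(k+1)(4k+5).$$

**Part 2.** For $n\ge8$ and $k\le n/4+1$, we have $n-k-1\ge n/2$. Theorem 1 and (2) give $f_{0,k}\ge k^2n/4$. With $k_l=l\Delta k+1$ and $\Delta k\le2$,
$$\sum_{l=0}^{L}f_{0,k_l}\ge\frac n4\sum_{l=0}^{L}k_l^2=\Omega(K^3n),\qquad\sum_{l=0}^{L-1}f_{0,k_l}f_{0,k_{l+1}}\ge\frac{n^2}{16}\sum_{l=0}^{L-1}k_l^2k_{l+1}^2=\Omega(K^5n^2).$$
The first sum counts the nodes, and the second counts the entries of the clustering matrices. ∎
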